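\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{An Elementary Proof for Non-Adaptive Learning of a Hidden Hypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Abasi, Bshouty and Mazzawi proved that a hidden hypergraph can be learned
deterministically, non-adaptively and in polynomial time from an almost
optimal number of edge-detecting queries. We give a short, self-contained
proof. One algorithm, based on a majority vote, replaces their two algorithms.
One elementary construction replaces the several constructions of cover-free
families on which their proof depends.
\end{abstract}

\section{Introduction}
An unknown hypergraph on $[n]=\{1,\ldots,n\}$ has at most $s$ edges, each of
size at most $r$, and no edge contains another. An {\it edge-detecting query}
names a set of vertices and reveals whether some edge lies inside it. We want
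to fix a short list of queries in advance, and to recover the edges quickly
from the answers.

The problem was posed by Torney~\cite{T99}. It models the search for groups of
substances that react together; see~\cite{AC06,DH06} for applications. Reading
each edge as a conjunction of variables turns it into the problem of learning
a monotone DNF with at most $s$ terms of size at most $r$ (an $s$-term
$r$-MDNF) from membership queries. As in~\cite{ABM15}, we take $r\le s$, and
$o(1)$ denotes a quantity that tends to zero as $r\to\infty$.

For large $n$, a deterministic non-adaptive algorithm needs
$\Omega(N(s,r)\log n)$ queries~\cite{DH06,SWZ00}, where
$$N(s,r)=\frac{s+r}{\log\binom{s+r}{r}}\binom{s+r}{r}.$$
The reason is that its queries must form a cover-free family (CFF).
Conversely, Gao et al.~\cite{GHTW06} showed that the answers on a CFF determine
the target, but their decoder tries all sets of at most $r$ variables.

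Abasi, Bshouty and Mazzawi~\cite{ABM15} achieved $N(s,r)^{1+o(1)}\log n$
queries in time $(n\log n)\cdot poly(N(s,r))$. Their proof has three layers.
The first is an explicit almost optimal CFF, which they quote. It is assembled
from four constructions: that of Bshouty~\cite{B15} for small $r$, that of
Fomin, Lokshtanov and Saurabh~\cite{FLS14} for $r$ close to $s$, and two of
Bshouty and Gabizon~\cite{BG15} for the range in between. The last two rely on
splitters, and one of them also on separating hash families and hitting sets
for combinatorial rectangles. The second layer follows Macula et
al.~\cite{MP04,MRY04} and intersects two CFFs, which gives an algorithm with a
factor $\log^2n$. The third is a general reduction that removes one factor
$\log n$ by learning many projections of the target. Later work treats
erroneous answers~\cite{A18} and faster decoding from more
queries~\cite{BKCE19}. We know of no later simplification of the proof.

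We prove the same theorem without quoting any construction, and by one
argument for all $r$ and $s$. There are two simplifications.
\begin{enumerate}
\item The algorithm colours the variables, queries the members of one CFF on
the colours, and repeats each query with each single colour deleted. A majority
vote over the colourings finds the relevant variables. There is no second CFF
and no intermediate algorithm, and colourings with collisions need no analysis.
\item The CFF is obtained by thresholding piecewise polynomials. Its analysis
uses only inclusion--exclusion and Chebyshev's inequality.
\end{enumerate}
The proof also makes the $o(1)$ explicit. In the following comparison,
$N=N(s,r)$ and $\epsilon=O(\log r/\sqrt r)$.

\begin{center}
\begin{tabular}{c||c|c|}
Reference & Queries & Time\\
\hline\hline
\cite{ABM15} & $N^{1+o(1)}\log n$ & $poly(N)\cdot n\log n$\\
\hline
\cite{ABM15}, $r=o(s)$ & $N^{1+o(1)}\log n$ & $N^{1+o(1)}\cdot n\log n$\\
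\hline
This paper, all $r\le s$ & $N^{1+\epsilon}\log n$ & $N^{1+\epsilon}\cdot n\log n$\\
\hline
\end{tabular}
\end{center}

Several ideas are borrowed. Isolating a term and then probing it comes
from~\cite{MP04,MRY04}. Hashing to $poly(s)$ colours, keeping the maximal
candidates, and reading the target off one injective colouring come
from~\cite{ABM15}. Voting is a standard device in error-tolerant group testing;
see, e.g.,~\cite{BKCE19}. In the CFF, the splitting into intervals is
from~\cite{NSS95,FLS14}, inclusion--exclusion under limited independence is
from~\cite{EGLNV98}, and two-point sampling is from~\cite{CG89}. Sharing one
seed among all the blocks appears, through hitting sets, in~\cite{GLP15,BG15}.
Our contribution is to combine these so that the remaining machinery, and the
division into ranges of $r$, become unnecessary.

Section~\ref{sec:def} fixes the terminology. Section~\ref{sec:alg} gives the
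algorithm, and its one lemma takes the place of Sections 3 and 4
of~\cite{ABM15}. Section~\ref{sec:con} builds the two families that the
algorithm uses, in place of the results quoted in~\cite{ABM15}, and deduces the
theorem.

\section{Definitions}\label{sec:def}
Throughout, $2\le r\le s\le n$ and $C=\binom{s+r}{r}$, and $\log$ is to
base~$2$. The letter $q$ denotes a prime, and we identify $\F_q$ with
$\{0,\ldots,q-1\}$. Arithmetic on $O(\log(qn))$-bit numbers takes unit time.
For our choice of $q$ these have $O(\log n)$ bits.

\subsection{Monotone Boolean Functions}
We identify an assignment with its set of ones, and a term with its set of
variables. After redundant terms are removed, an {\it $s$-term $r$-MDNF} $f$ is
given by at most $s$ subsets of $[n]$, its {\it terms}, each of size at most
$r$ and none containing another. For $X\subseteq[n]$ we have $f(X)=1$ exactly
when $X$ contains a term. The union $R$ of the terms is the set of
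{\it relevant} variables. Thus $|R|\le rs$.

\subsection{Learning from Membership Queries}
A {\it membership query} $X$ is answered by $f(X)$. It is the edge-detecting
query $X$ for the hypergraph whose edges are the terms. An algorithm is
{\it non-adaptive} if its queries depend only on $n$, $s$ and $r$. It
{\it properly learns} the class if it outputs the terms of $f$ for every
target~$f$.

\subsection{Cover Free Families}
A set $b$ {\it separates} the pair $(T,Z)$ if $T\subseteq b$ and
$b\cap Z=\emptyset$. A family $B$ of subsets of $\F_q$ is a
{\it $(q,(s,r))$-CFF} if every pair $(T,Z)$ of disjoint subsets of $\F_q$ with
$|T|\le r$ and $|Z|\le s$ is separated by a member of $B$.

\subsection{Perfect Hash Functions}
A list $H$ of functions $h:[n]\to\F_q$, with repetitions allowed, is a
{\it dense $(n,q,d)$-perfect hash family} (PHF) if, on every set of at most $d$
elements, more than half of the functions in the list are injective. We call
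$h(v)$ the {\it colour} of $v$.

\section{The Algorithm}\label{sec:alg}
This section shows how to learn the target once the two families are given.

\begin{lemma}\label{lem:alg}
Let $q>rs$, let $H$ be a dense $(n,q,rs+1)$-PHF and let $B$ be a
$(q,(s,r))$-CFF. The algorithm in Figure~\ref{fig:alg} properly learns
$s$-term $r$-MDNF from at most $(q+1)|H||B|$ non-adaptive queries, in time
$O(qn|H||B|)$.
\end{lemma}

\begin{figure}[h!]
\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\bf Learn$(H,B)$}
\begin{enumerate}
\item For all $h\in H$, $b\in B$ and $c\in\F_q$, query $h^{-1}(b)$ and
$h^{-1}(b\setminus\{c\})$.
\item Whenever $f(h^{-1}(b))=1$, define
$$K(h,b)=\{c\in\F_q : f(h^{-1}(b\setminus\{c\}))=0\}.$$
Let $K(h)$ be the union of the sets $K(h,b)$ defined for $h$.
\item Let $R'$ be the set of $v\in[n]$ such that $h(v)\in K(h)$ for more than
half of the $h\in H$.
\item Take one $h\in H$ that is injective on $R'$. Output $R'\cap h^{-1}(K)$
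for each inclusion-maximal set $K$ among the sets $K(h,b)$.
\end{enumerate}
\end{minipage}}
\end{center}
\caption{Learning an $s$-term $r$-MDNF $f$.}
\label{fig:alg}
\end{figure}

\begin{proof}
Let $h$ be injective on $R$. The query $h^{-1}(b)$ contains a term $T$ exactly
when $h(T)\subseteq b$. So, whenever it is defined,
$$K(h,b)=\bigcap\,\{h(T): T\mbox{ is a term and }h(T)\subseteq b\}.$$
By injectivity, none of the sets $h(T)$ contains another. Given a term $T$,
form $Z$ by picking a colour in $h(T')\setminus h(T)$ for each other term $T'$.
Some $b\in B$ separates $(h(T),Z)$, and then $K(h,b)=h(T)$. Every $K(h,b)$ lies
in some $h(T)$, so the maximal sets $K(h,b)$ are exactly the sets $h(T)$. In
particular, $K(h)=h(R)$.

Now fix $v\in[n]$. More than half of the $h\in H$ are injective on
$R\cup\{v\}$, and for each of them $h(v)\in K(h)$ if and only if $v\in R$.
Hence $R'=R$. The function $h$ required in Step~4 therefore exists, and the
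output consists of the sets $R\cap h^{-1}(h(T))=T$.

To find the maximal sets in Step~4, repeatedly take a largest remaining
$K(h,b)$ and discard all the candidates it contains. This makes at most $s$
passes over at most $|B|$ sets of size at most $r$. Everything else takes time
$O(n)$ per query.\qed
\end{proof}

\section{The Constructions}\label{sec:con}
This section constructs $H$ and $B$ and then proves the theorem.

\subsection{The Hash Family}
Dense PHFs were obtained in~\cite{B15} from the codes of Porat and
Rothschild~\cite{PR08}. A crude greedy version of that derandomization is
enough here.

\begin{lemma}\label{lem:hash}
If $q\ge3d^2$, then a dense $(n,q,d)$-PHF of size $O(q\log(qn))$ can be
constructed in time $O(q^2n\log(qn))$.
\end{lemma}
\begin{proof}
Regard $[n]$ as a subset of $\F_q^\ell$, where $n\le q^\ell<qn$, and put
$\lambda=\lceil\log q^\ell\rceil$. Give every nonzero $x\in\F_q^\ell$ weight
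$1$. In each of $q\lambda$ rounds, choose a function
$h(x)=a_1x_1+\cdots+a_\ell x_\ell$ whose zeros carry at most a $1/q$ fraction
of the total weight, append it to $H$, and double the weights of its zeros.

To find such an $h$, fix $a_1,\ldots,a_\ell$ in turn. Given
$a_1,\ldots,a_{i-1}$, each $x$ whose last nonzero coordinate is $x_i$ becomes a
zero for exactly one value of $a_i$. Choose the value for which these zeros
weigh least. If the partial sums $a_1x_1+\cdots+a_ix_i$ are stored, step $i$
takes time $O(q^i)$, so a round takes time $O(qn)$.

The final total weight is at most $2^\lambda(1+1/q)^{q\lambda}\le2^{3\lambda}$,
so each weight is doubled at most $3\lambda$ times. Since $h(u)=h(v)$ means
$h(u-v)=0$, a set of at most $d$ elements has a collision in at most
$3\lambda\binom d2<q\lambda/2$ rounds.\qed
\end{proof}

\subsection{The Cover Free Family}
Let $q\ge2(s+r)$, and put
$$k=\lceil\sqrt r\,\rceil\le r,\qquad \rho=\frac r{s+r},\qquad
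p=\frac{\lfloor\rho q\rfloor}{q}.$$
Then $1/q\le p\le\rho\le1/2$. A random set that contains each point
independently with probability $p$ separates a disjoint pair $(T,Z)$ with
probability
$$w(T,Z)=p^{|T|}(1-p)^{|Z|}.$$
Since $p\ge\rho(1-\frac1{2r})$, we have $p^r\ge\rho^r/2$. Also,
$C\rho^r(1-\rho)^s\ge1/q$, because this is the largest of the $s+r+1\le q$
terms in the expansion of $(\rho+(1-\rho))^{s+r}$. Hence
\begin{equation}\label{eq:w}
w(T,Z)\ge\frac1{2qC}\qquad\mbox{whenever }|T|\le r\mbox{ and }|Z|\le s.
\end{equation}

Let $F$ be the set of the $q^{7k}$ polynomials over $\F_q$ of degree less than
$7k$. For $g\in F$ let
$$S(g)=\{x\in\F_q: g(x)\in\{0,\ldots,pq-1\}\}.$$
On small pairs, these sets do almost as well as a fully random set.

\begin{lemma}\label{lem:poly}
Let $T,Z\subseteq\F_q$ be disjoint, with $|T|\le k$ and $p|Z|\le k$. Then
$w(T,Z)\ge(4q)^{-k}$, and for uniform $g\in F$ the set $S(g)$ separates
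$(T,Z)$ with probability at least $w(T,Z)/2$.
\end{lemma}
\begin{proof}
Put $z=|Z|$. As $1-p\ge4^{-p}$ for $0\le p\le1/2$, we have
$(1-p)^z\ge4^{-k}$. Together with $p\ge1/q$, this gives the first claim.

By interpolation, the values of $g$ at up to $7k$ distinct points are
independent and uniform. So $T\subseteq S(g)$ has probability $p^{|T|}$.
Conditioned on this event, any $j\le6k$ given points of $Z$ all lie in $S(g)$
with probability $p^j$. By truncated inclusion--exclusion (the Bonferroni
inequalities), the conditional probability that $S(g)$ misses $Z$ lies between
the partial sums of $\sum_{j\ge0}\binom zj(-p)^j$ that end at $j=6k-1$ and at
$j=6k$. The same inequalities, for independent events, put $(1-p)^z$ between
these sums. The two sums differ by
$$\binom z{6k}p^{6k}\le\left(\frac{epz}{6k}\right)^{6k}\le2^{-6k}
\le\frac{(1-p)^z}2 .$$
So the conditional probability is at least $(1-p)^z/2$.\qed
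\end{proof}

To separate a large pair, we cut it into small ones and take all their
polynomials from one line in $F$.

\begin{lemma}\label{lem:cff}
If $q\ge2(s+r)$, then a $(q,(s,r))$-CFF of size $Cq^{O(\sqrt r)}$ can be
constructed in time $Cq^{O(\sqrt r)}$.
\end{lemma}
\begin{proof}
Make $F$ a field by computing modulo an irreducible polynomial of degree $7k$,
which exhaustive search finds in time $q^{O(k)}$. List the elements of $F$ as
$\gamma_1,\ldots,\gamma_{|F|}$. Put $t=2k$ and $M=2qC(5t)^t$. Let $B$ consist
of all the sets
\begin{equation}\label{eq:B}
\bigcup_{i=1}^t\bigl(I_i\cap S(\alpha+\gamma_{j_i}\beta)\bigr),
\end{equation}
where $I_1,\ldots,I_t$ is a partition of $\{0,\ldots,q-1\}$ into consecutive,
possibly empty, intervals, $\alpha,\beta\in F$, and the indices satisfy
$j_1j_2\cdots j_t\le M$.

There are $q^{O(k)}$ choices of the intervals and of $\alpha,\beta$. The number
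of index tuples is at most
$$\sum_{j_1,\ldots,j_{t-1}\le|F|}\frac M{j_1\cdots j_{t-1}}
\le M(1+\ln|F|)^{t-1}=Cq^{O(k)}.$$
Nested loops list them with no dead ends, since a prefix with product at most
$M$ can be completed by ones. This proves the bounds on size and time.

Now let $T,Z$ be disjoint, with $|T|\le r\le k^2$ and $|Z|\le s$. At most $k-1$
cuts split $T$ into consecutive pieces of size at most $k$, and at most $k-1$
further cuts split $Z$ into pieces of size at most $\lceil s/k\rceil$. So there
is a partition $I_1,\ldots,I_t$ for which $T_i=T\cap I_i$ and $Z_i=Z\cap I_i$
satisfy
$$|T_i|\le k,\qquad p|Z_i|\le\rho\,\frac{s+k}k\le\frac rk\le k .$$
Lemma~\ref{lem:poly} thus applies to each $(T_i,Z_i)$. Put $w_i=w(T_i,Z_i)$ and
$L_i=\lceil4t/w_i\rceil$. Then $L_i\le5t/w_i\le10k(4q)^k\le|F|$.

Choose $\alpha,\beta\in F$ independently and uniformly. The elements
$\alpha+\gamma_j\beta$ are uniform and pairwise independent. Let $X_i$ count
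the $j\le L_i$ for which $S(\alpha+\gamma_j\beta)$ separates $(T_i,Z_i)$. Its
mean $\mu_i$ is at least $L_iw_i/2\ge2t$, and its variance is at most $\mu_i$.
Chebyshev's inequality gives $\Pr[X_i=0]\le1/\mu_i\le1/(2t)$. So some choice of
$\alpha,\beta$ makes all of $X_1,\ldots,X_t$ positive. Fix it, and for each $i$
take an index $j_i\le L_i$ counted by $X_i$. The set~(\ref{eq:B}) then
separates $(T,Z)$. It belongs to $B$ because, by~(\ref{eq:w}),
$$j_1\cdots j_t\le\prod_{i=1}^t\frac{5t}{w_i}=\frac{(5t)^t}{w(T,Z)}\le M.$$
Hence $B$ is a $(q,(s,r))$-CFF.\qed
\end{proof}

The theorem of~\cite{ABM15} follows, with an explicit error term.

\begin{theorem}
The class of $s$-term $r$-MDNF is properly learned by a deterministic
non-adaptive algorithm with
$$Q=\binom{s+r}{r}s^{O(\sqrt r)}\log n\ \le\ N(s,r)^{1+O(\log r/\sqrt r)}\log n$$
queries and running time $O(nQ)$. In particular, it uses
$N(s,r)^{1+o(1)}\log n$ queries and time $(n\log n)\cdot N(s,r)^{1+o(1)}$.
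\end{theorem}
\begin{proof}
Put $d=rs+1$. By Bertrand's postulate there is a prime $q$ with
$3d^2\le q\le6d^2$, and trial division finds it in time $s^{O(1)}$. Then
$q\ge2(s+r)$ and $q=s^{O(1)}$. Construct $H$ by Lemma~\ref{lem:hash} and $B$ by
Lemma~\ref{lem:cff}, and apply Lemma~\ref{lem:alg}. This takes
$Cs^{O(\sqrt r)}\log n$ queries and total time $Cs^{O(\sqrt r)}n\log n$.

To compare with $N(s,r)$, put $u=\log((s+r)/r)\ge1$. Then $\log C\ge ru$ and
$\log s\le u+\log r\le2u\log r$, so
$$\sqrt r\,\log s\le\frac{2\log r}{\sqrt r}\,\log C .$$
Thus $s^{O(\sqrt r)}\le C^{O(\log r/\sqrt r)}$. Finally, $C\le N(s,r)$ because
$\log C\le s+r$.\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{A18} H. Abasi. Error-tolerant non-adaptive learning of a hidden
hypergraph. MFCS 2018, LIPIcs 117, 3:1--3:15.

\bibitem{ABM15} H. Abasi, N. H. Bshouty, H. Mazzawi. Non-adaptive learning of a
hidden hypergraph. ALT 2015, 89--101. Section numbers and stated bounds refer
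to arXiv:1502.04137.

\bibitem{AC06} D. Angluin, J. Chen. Learning a hidden hypergraph.
J. Mach. Learn. Res. 7, 2215--2236 (2006).

\bibitem{B15} N. H. Bshouty. Linear time constructions of some $d$-restriction
problems. CIAC 2015, 74--88. arXiv:1406.2108.

\bibitem{BG15} N. H. Bshouty, A. Gabizon. Almost optimal cover-free families.
arXiv:1507.07368 (2015).

\bibitem{BKCE19} T. V. Bui, M. Kuribayashi, M. Cheraghchi, I. Echizen.
Efficient and error-tolerant schemes for non-adaptive complex group testing and
its application in complex disease genetics. arXiv:1904.00349 (2019).

\bibitem{CG89} B. Chor, O. Goldreich. On the power of two-point based sampling.
J. Complexity 5, 96--106 (1989).

\bibitem{DH06} D.-Z. Du, F. K. Hwang. Pooling Designs and Nonadaptive Group
Testing. World Scientific (2006).

\bibitem{EGLNV98} G. Even, O. Goldreich, M. Luby, N. Nisan,
B. Veli\v{c}kovi\'c. Efficient approximation of product distributions.
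Random Structures Algorithms 13, 1--16 (1998).

\bibitem{FLS14} F. V. Fomin, D. Lokshtanov, S. Saurabh. Efficient computation
of representative sets with applications in parameterized and exact algorithms.
SODA 2014, 142--151.

\bibitem{GLP15} A. Gabizon, D. Lokshtanov, M. Pilipczuk. Fast algorithms for
parameterized problems with relaxed disjointness constraints. ESA 2015.
arXiv:1411.6756.

\bibitem{GHTW06} H. Gao, F. K. Hwang, M. T. Thai, W. Wu, T. Znati. Construction
of $d(H)$-disjunct matrix for group testing in hypergraphs.
J. Comb. Optim. 12, 297--301 (2006).

\bibitem{MP04} A. J. Macula, L. J. Popyack. A group testing method for finding
patterns in data. Discrete Appl. Math. 144, 149--157 (2004).

\bibitem{MRY04} A. J. Macula, V. V. Rykov, S. Yekhanin. Trivial two-stage group
testing for complexes using almost disjunct matrices.
Discrete Appl. Math. 137, 97--107 (2004).

\bibitem{NSS95} M. Naor, L. J. Schulman, A. Srinivasan. Splitters and
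near-optimal derandomization. FOCS 1995, 182--191.

\bibitem{PR08} E. Porat, A. Rothschild. Explicit non-adaptive combinatorial
group testing schemes. ICALP 2008, 748--759.

\bibitem{SWZ00} D. R. Stinson, R. Wei, L. Zhu. Some new bounds for cover-free
families. J. Combin. Theory Ser. A 90, 224--234 (2000).

\bibitem{T99} D. C. Torney. Sets pooling designs. Ann. Comb. 3, 95--101 (1999).

\end{thebibliography}

\end{document}
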